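# The Residual Iteration of LPAM Has Optimal Error exp(−Θ(log² K)) for a Class of Two-block Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learned proximal alternating minimization algorithm (LPAM) of Chen, Liu and Zhang combines residual steps, whose step sizes are learned, with a block coordinate descent safeguard. The residual steps use the gradients of the data term and of the regularizer one after the other, so they are biased. We ask how much of this bias can be removed by choosing the step sizes of a $K$-phase network. We consider strongly convex quadratic models in which the two Hessians within each block commute, as in joint deblurring with linear convolutional features. For nonexpansive steps, the best possible error is $\exp(-\Theta(\log^2K))$. It is attained by one schedule, independent of the problem, whose nonzero steps agree up to a factor $1+o(1)$. Exactly constant steps cannot beat order $1/K$. The matching lower bound holds on a single well-conditioned problem, even for step sizes trained on that problem. Two examples show that the error can be of order $1/K$ without commutation, and exponentially small for the MRI data term.

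## 1 Introduction

An unrolled network turns each iteration of an optimization algorithm into one phase of a neural network. Its output can be read as the solution of a variational model only to the extent that the phases solve that model.

Chen, Liu and Zhang [1] proposed LPAM for the two-block problem
$$\text{minimize}\quad \Phi(\mathbf x_1,\mathbf x_2)=H_1(\mathbf x_1)+H_2(\mathbf x_2)+H(\mathbf x_1,\mathbf x_2).\tag{1}$$
In their application, $H_1$ and $H_2$ are data terms and $H$ is a learned joint regularizer. To match the ResNet architecture, each phase updates a block by a gradient step on $H_i$, followed by a gradient step on $H$ at the new point. The four step sizes of each phase are learned. If this proposal fails a descent test, a block coordinate descent (BCD) step replaces it.

The convergence proof in [1] rests on the test and the safeguard, and leaves open what the learned steps achieve by themselves. At the minimizer the two gradients cancel, but generally neither vanishes, so a residual phase moves the minimizer. We therefore study the following question:

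*With the best choice of its $4K$ step sizes, how accurately can a network of $K$ residual phases solve its own model?*

## 2 Related work

### 2.1 Related work on learned descent algorithms

LPAM modifies the PALM algorithm [2] and extends the safeguarded methods of [3, 4]. The analyses in [1, 3, 4] establish stationarity of accumulation points and do not optimize the learned step sizes. For ordinary gradient descent, a good predetermined schedule improves the dependence on the condition number [5]. In that setting every step fixes the minimizer, so there is no bias to remove.

### 2.2 Related work on incremental gradient methods

When one block is frozen, the residual iteration is the incremental gradient method with two components. Diminishing steps give distance $O(1/K)$ on smooth strongly convex problems [6]. Safran and Shamir [7] proved that no constant step does better, already for scalar quadratics. Sharper constant-step lower bounds appear in [8, 9].

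The closest work is that of Rajput, Lee and Papailiopoulos [10]. They showed that in dimension one, an ordering of the components tailored to the problem converges geometrically. In higher dimension they proved a lower bound of order $1/K$ for every ordering with a constant step, and they left varying steps open. Their two-component hard example has commuting Hessians. Lemma 2 below shows that this barrier disappears under a relative perturbation $o(1)$ of the step size.

When the two curvatures are equal, cancelling the bias by reordering the steps is the fair duel problem [11, 12]. Our difficulty comes from curvatures that are unequal and unknown.

### 2.3 Related work on the techniques

We use Brouwer's theorem to solve moment equations, following the construction of spherical designs in [13]. Lemma 4 is an instance of the barrier method of Marcus, Spielman and Srivastava [14]. The last step of Lemma 5 adapts Newman's contour argument [15].

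## 3 Contributions and Organization

For the class described in Section 4, we prove:

(i) one schedule of small nonnegative steps has error at most $\exp(-c\log^2K)$ on every problem (Theorem 1);

(ii) on one problem, every nonexpansive schedule has error at least $\exp(-C\log^2K)$ (Theorem 2).

The informal reason for this rate is as follows. If the two gradients were chosen at random, the expected iterate would be unbiased, and the imbalance between the two cumulative step sizes would be a random walk. A deterministic imbalance can imitate this by sweeping through a Gaussian distribution. Each matched moment gains a power of $K$. However, $K$ steps can reproduce Gaussian tails only down to probability $K^{-O(1)}$, which corresponds to $O(\log K)$ moments.

Section 4 states the iteration and reduces it to polynomials in two variables. Section 5 proves both theorems, and Section 6 gives two examples. We use the following notation.

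1. $\mathbf X=(\mathbf x_1,\mathbf x_2)$, and $\mathbf X^*$ is the minimizer of $\Phi$.
2. $[D^n]f$ is the coefficient of $D^n$ in a polynomial $f$.
3. $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 The Residual Iteration of LPAM

We fix the smoothing parameter of [1] and omit it. For $k=0,\dots,K-1$, a residual phase is
$$\begin{aligned}\mathbf z_1&=\mathbf x_1^k-\alpha_k\nabla H_1(\mathbf x_1^k),&\mathbf x_1^{k+1}&=\mathbf z_1-\tau_k\nabla_1H(\mathbf z_1,\mathbf x_2^k),\\ \mathbf z_2&=\mathbf x_2^k-\beta_k\nabla H_2(\mathbf x_2^k),&\mathbf x_2^{k+1}&=\mathbf z_2-\gamma_k\nabla_2H(\mathbf x_1^{k+1},\mathbf z_2).\end{aligned}\tag{2}$$
We assume:

- **(A1)** $H_1,H_2,H$ are convex quadratics with Hessians of norm at most $1$, and $\Phi$ is $\mu$-strongly convex, $0<\mu\le1$.
- **(A2)** $\|\mathbf X^0-\mathbf X^*\|\le1$ and $\|\nabla H_i(\mathbf x_i^*)\|\le1$ for $i=1,2$.
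- **(A3)** $\nabla^2H_i$ commutes with the diagonal block $\nabla^2_{ii}H$ for $i=1,2$.

Nothing further is required of the coupling block $\nabla^2_{12}H$. Assumption (A3) holds when the forward operators and the feature extractor are linear periodic convolutions and the Huber-smoothed regularizer of [1] is in its quadratic range.

A schedule is **stable** if all its steps lie in $[0,2]$. These are exactly the steps that are nonexpansive for every function allowed in (A1).

Suppose that $\beta_k=\gamma_k=0$. Let $\hat{\mathbf x}_1$ minimize $\Phi(\cdot,\mathbf x_2)$, and put $\mathbf w=\nabla H_1(\hat{\mathbf x}_1)$. In a common eigenbasis, the two steps act on a coordinate $e$ of $\mathbf x_1-\hat{\mathbf x}_1$ by
$$e\mapsto(1-\alpha A)e-\alpha w,\qquad e\mapsto(1-\tau B)e+\tau w,$$
where $A,B\in[0,1]$ and $A+B\ge\mu$. Write $A=S+D$ and $B=S-D$.

List the $N=2K$ steps **backwards in time**, so that $s_{2k-1}=\tau_{K-k}$ and $s_{2k}=\alpha_{K-k}$. With $\sigma_j=(-1)^j$, define
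$$P_j=\prod_{i\le j}\big(1-s_i(S+\sigma_iD)\big),\qquad W_k=\sum_{j\le k}s_jP_{j-1},\qquad Q=\sum_{j\le N}\sigma_js_jP_{j-1}.$$
Induction and telescoping give
$$e^{\rm out}=P_N\,e^{\rm in}-Qw,\qquad 1-P_N=SW_N+DQ.\tag{3}$$
So removing the bias amounts to making $W_N$ nearly independent of $D$. Finally, set
$$t_j=\sum_{i\le j}s_i,\qquad \xi_j=\sum_{i\le j}\sigma_is_i,\qquad v_j=\sum_{i\le j}s_i^2 .$$
Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, all complex $S,D$ satisfy
$$|P_j|\le\exp\big(-t_j\operatorname{Re}S+|\xi_j||D|+v_j(|S|^2+|D|^2)\big).\tag{4}$$

## 5 Convergence Analysis

### 5.1 A nearly constant schedule

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $K$ be large, $r=\lfloor c_0\log K\rfloor$ and $q=\lceil5\log^3K\rceil$. Then there are steps $s_j=(1+O(K^{-1/48}))/(2K)$ with $t_N=1$ and $\max_j|\xi_j|\le K^{-2/5}$ such that*
$$[S^lD^n]W_N=0\qquad(0\le l\le q,\ \ 1\le n\le r).$$

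**Proof of Lemma 1.** Put $h=1/K$, $\kappa=K^{-1/24}$ and $d=2q+r$. In this proof, $\lesssim$ and $O_*$ hide a factor $C^r$. Such a factor absorbs any fixed power of $d$ when $K$ is large. We choose $c_0$ so small that each of the finitely many hidden factors is at most $\kappa^{-1/2}$.

*Step one: test polynomials.* Let $\mathcal P$ be the space of polynomials $\varphi(t,y)=\sum_{n=0}^r\varphi_n(t)y^n$ with $\deg\varphi_n\le q$. Define
$$\psi_n(u)=u^n\varphi_n(u^2),\qquad \|\varphi\|=\sum_n\sqrt{n!}\,\|\psi_n\|_\infty,\qquad F_\varphi(u,z)=\sum_n\psi_n(u)\,\mathrm{He}_n(z).$$
Here $\|\cdot\|_\infty$ is the maximum on $[-1,1]$. The $\mathrm{He}_n$ are the monic Hermite polynomials for a standard Gaussian variable $\mathcal G$.

Markov's inequality gives $\|\psi'\|_\infty\le d^2\|\psi\|_\infty$ when $\deg\psi\le d$. Hence $\|\psi/u\|_\infty\le d^2\|\psi\|_\infty$ if also $\psi(0)=0$. The operator $\partial_y$ replaces $\psi_{n-1}$ by $n\psi_n/u$, and $\partial_t$ replaces $\psi_n$ by $(u\psi_n'-n\psi_n)/(2u^2)$. So both operators have norm at most $d^6$ on $\mathcal P$.

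Cramér's inequality states that $|\mathrm{He}_n(z)|\le2\sqrt{n!}\,e^{z^2/4}$. Therefore $F_\varphi$ and its derivatives up to order two are $\lesssim\|\varphi\|$ on the rectangle $|u|\le1$, $|z|\le2\sqrt r+1$. Since $\mathrm{He}_n=e^{-\partial^2/2}z^n$, we also have, for $0\le a\le1$,
$$\big(\exp(a\partial_t+\sqrt a\,z\,\partial_y-\tfrac a2\partial_y^2)\varphi\big)(0,0)=F_\varphi(\sqrt a,z).\tag{5}$$

*Step two: a Gaussian sweep.* The Gauss–Hermite rule with $r+1$ nodes has positive weights and nodes in $[-2\sqrt r,2\sqrt r]$. It computes $\mathbb E\,p(\mathcal G)$ exactly when $\deg p\le2r+1$. Take the $1$-periodic step function that equals each node on an interval whose length is the weight of that node. Let $Y$ be its moving average over windows of length $\kappa^2$.

Then $Y$ has Lipschitz constant $\lesssim\kappa^{-2}$. It differs from the step function on a set of measure $\lesssim\kappa^2$ per period. It has mean zero, so after a translation $Y(0)=0$.

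Put $Y_k=Y(\lceil\kappa^{-4}\rceil kh)$. Then $|Y_k-Y_{k-1}|\lesssim K^{-3/4}$. Let $G(u,z)$ be a polynomial of degree at most $2r$ in $z$ that is $\lesssim1$ on the rectangle, together with its gradient. Then
$$h\sum_{k=0}^{K-1}G(\sqrt{kh},Y_k)=\int_0^1\mathbb E\,G(\sqrt t,\mathcal G)\,dt+O_*(\kappa^2).\tag{6}$$
Indeed, passing from the sum to an integral costs $O_*(\sqrt h)$. Freezing $\sqrt t$ on each of the $\lceil\kappa^{-4}\rceil$ periods costs $O_*(\kappa^2)$, and so does replacing $Y$ by the step function.

*Step three: a schedule for each test polynomial.* Let $\mathcal P_0=\{\varphi\in\mathcal P:\varphi_0=0\}$. For $\varphi$ in the unit ball of $\mathcal P_0$, set
$$z_k=Y_k+\kappa\,\partial_zF_\varphi(\sqrt{kh},Y_k),\qquad y_k=\sqrt{kh}\,z_k,\qquad\theta_k=\frac{y_k-y_{k-1}}{\sqrt{2h}},$$
$$s_{2k-1}=\tfrac h2(1-\theta_k),\qquad s_{2k}=\tfrac h2(1+\theta_k).$$
These steps depend continuously on $\varphi$, and $|z_k|\le2\sqrt r+1$. Moreover,
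$$|z_k|\lesssim\min(1,kK^{-3/4})+\kappa,\qquad |z_k-z_{k-1}|\lesssim K^{-3/4}+\kappa\sqrt h.$$
Hence
$$|\theta_k|\le\frac{|z_k|}{\sqrt k}+\frac{|z_k-z_{k-1}|}{\sqrt h}\lesssim\kappa .$$
We also have $t_{2k}=kh$ and $\xi_{2k}=\sqrt{h/2}\,y_k$. Thus every such schedule meets the size requirements of the lemma.

*Step four: a sign condition.* Substitute the commuting operators $S=-\partial_t$ and $D=-\sqrt{2/h}\,\partial_y$ on $\mathcal P$. Define the linear functional $\mathcal L_\varphi(\chi)=(W_N\chi)(0,0)$, where $W_N$ belongs to the schedule of $\varphi$.

Each $s_j(S+\sigma_jD)$ has norm $\lesssim\sqrt h$. Expanding the logarithm of each factor gives
$$\begin{aligned}\log P_{2k}&=-t_{2k}S-\xi_{2k}D-\tfrac12v_{2k}D^2+O_*(\sqrt h)\\&=kh\,\partial_t+y_k\partial_y-\tfrac{kh}2\partial_y^2+O_*(\kappa^2).\end{aligned}$$
Also $W_N=h\sum_{k<K}P_{2k}(1+O_*(\sqrt h))$. By (5), Taylor's formula in $z$, and (6),
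$$\begin{aligned}\mathcal L_\varphi(\varphi)&=h\sum_{k<K}F_\varphi(\sqrt{kh},z_k)+O_*(\kappa^2)\\&=\int_0^1\mathbb E\big[F_\varphi+\kappa(\partial_zF_\varphi)^2\big](\sqrt t,\mathcal G)\,dt+O_*(\kappa^2)\\&=\kappa\sum_{n=1}^rn\cdot n!\int_0^12u\,\psi_n(u)^2\,du+O_*(\kappa^2).\end{aligned}$$
The last line uses $\varphi_0=0$ and the orthogonality of the Hermite polynomials.

By parity and Markov's inequality, $|\psi_n|\ge\frac12\|\psi_n\|_\infty$ on a subinterval of $[0,1]$ of length $1/(2d^2)$. So for $\|\varphi\|=1$ and large $K$,
$$\mathcal L_\varphi(\varphi)\ge\frac{\kappa}{16rd^4}-\kappa^{3/2}>0.$$

*Step five: a zero.* Fix an inner product on $\mathcal P_0$, and let $g_\varphi\in\mathcal P_0$ represent the restriction of $\mathcal L_\varphi$. If $g_\varphi$ never vanished, Brouwer's theorem would give a fixed point of $\varphi\mapsto-g_\varphi/\|g_\varphi\|$. At that point $\|\varphi\|=1$ and $\mathcal L_\varphi(\varphi)<0$, contrary to step four.

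Hence some $\mathcal L_\varphi$ vanishes on $\mathcal P_0$. Since $\mathcal L_\varphi(t^ly^n)$ is a nonzero multiple of $[S^lD^n]W_N$, the lemma follows. $\square$

**Lemma 2.** *Multiply the steps of Lemma 1 by $T=\log^3K$. For $K\ge K_0(\mu)$, the resulting schedule satisfies $|P_N|+|Q|\le\exp(-c\log^2K)$ whenever $A,B\in[0,1]$ and $A+B\ge\mu$.*

**Proof of Lemma 2.** Scaling preserves the vanishing of the coefficients. Let $\rho=K^{1/3}$. Now $|\xi_j|\le TK^{-2/5}$ and $v_j\le2T^2/K$. So (4) gives $|P_j|\le2e^{-t_j\operatorname{Re}S}$ for $|S|\le2$ and $|D|\le\rho$.

For $S\in[\mu/2,1]$, Cauchy's estimate yields
$$|[D^n]P_N|\le2e^{-\mu T/2}\rho^{-n},\qquad|[D^n]W_N|\le2T\rho^{-n}.$$
For $1\le n\le r$, the polynomial $[D^n]W_N$ vanishes to order $q+1$ at $S=0$ and is bounded by $2Te^{2T}\rho^{-n}$ on $|S|\le2$. By the Schwarz lemma it is at most $2Te^{-T}\rho^{-n}$ on $|S|\le1$.

By (3), $Q=-\sum_{n\ge1}D^{n-1}[D^n](P_N+SW_N)$. Therefore
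$$|P_N|+|Q|\le C\big(e^{-\mu T/2}+Te^{-T}+T\rho^{-r}\big)\le\exp(-c\log^2K).\qquad\square$$

**Theorem 1.** *For every large $K$ there is a stable schedule for (2), depending only on $K$, whose nonzero steps all equal $(1+o(1))K^{-1}\log^6K$, with the following property. If $K\ge K_0(\mu)$, then every problem satisfying (A1)–(A3), in any dimension, has*
$$\|\mathbf X^K-\mathbf X^*\|\le\exp(-c\log^2K).$$

**Proof of Theorem 1.** Consider first exact alternating minimization. Minimizing over block $i$ decreases $\Phi$ by at least $c_\mu(\|\nabla_i\Phi\|^2+\|\Delta\mathbf x_i\|^2)$, where $\Delta\mathbf x_i$ is the change in that block. Since $\nabla\Phi$ is $2$-Lipschitz, a full sweep decreases $\Phi$ by at least $c_\mu'\|\nabla\Phi\|^2$. By strong convexity, a sweep contracts $\mathcal E=(\Phi-\min\Phi)^{1/2}$ by a factor $\lambda(\mu)<1$. Note that $\mathcal E$ is a norm of $\mathbf X-\mathbf X^*$.

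Let $\nu=\lceil\log^3K\rceil$ and $K'=\lfloor K/(2\nu)\rfloor$. Perform $\nu$ sweeps, replacing each block minimization by the $K'$-phase schedule of Lemma 2. Give zero steps to the idle block and to any leftover phases.

By (3), (A1) and (A2), each replacement returns the block minimizer up to an error $C_\mu\varepsilon(1+\mathcal E)$, where $\varepsilon=\exp(-c\log^2K')$. So a sweep maps $\mathcal E$ to at most $\lambda\mathcal E+C_\mu\varepsilon(1+\mathcal E)$. For large $K$, after $\nu$ sweeps,
$$\mathcal E\le\Big(\frac{1+\lambda}2\Big)^\nu+C_\mu\varepsilon .$$
Since $\log K'\sim\log K$, the theorem follows. $\square$

### 5.2 No stable schedule is faster

We use the two-constants theorem [16] in the following form. If $u\le0$ is subharmonic in a disc or half-disc and $u\le-a$ on a slit, then $u\le-a\omega$, where $\omega$ is the harmonic measure of the slit.

Consider the half-disc $\{|z|<1,\ \operatorname{Re}z>0\}$ with the slit $[\frac12,\frac34]$. By reflection and Hopf's lemma, there is an absolute $b\in(0,1]$ with $\omega(z)\ge b\operatorname{Re}z$ for $|z|\le\frac14$. Fix $x_0=b/512$.

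**Lemma 3.** *There is an absolute $C_0$, and for each $L>0$ a constant $C_L$, such that the following holds for large $K$. Suppose that a stable schedule satisfies $|P_N|,|Q|\le\exp(-C_L\log^2K)$ for all $A,B\in[\frac12,1]$. Then $t_N\ge L\log^2K$, and every index $J$ with $t_J\le L\log^2K$ satisfies*
$$|[D^n]W_J(S)|\le C_0^n\,e^{-x_0t_J/16}\qquad(n\ge1,\ \ x_0/4\le S\le x_0).\tag{7}$$

**Proof of Lemma 3.** Put $\varepsilon=\exp(-C_L\log^2K)$. For $s\in[0,2]$,
$$|1-sz|\le\exp\big(-s(\operatorname{Re}z-|z|^2)\big).$$
So $|P_N|,|Q|\le4K$ when $A$ and $B$ lie in the disc $|z-\frac12|\le\frac12$.

Let $S\in[x_0/4,x_0]$ and $|D|\le x_0/8$. The points $z=S\pm D$ satisfy $\operatorname{Re}z-|z|^2\ge x_0/16$. They therefore lie in a fixed compact subset of the open disc, and $|P_j|\le e^{-x_0t_j/16}$. Apply the two-constants theorem with the slit $[\frac12,1]$, first in $A$ and then in $B$. This gives $|P_N|,|Q|\le4K\varepsilon^\vartheta$ at these points, with an absolute $\vartheta>0$.

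Since $P_N(x_0,0)\ge e^{-2x_0t_N}$, the bound on $t_N$ follows for large $C_L$. By (3), after summing the tail $j>J$,
$$|W_J-1/S|\le C\big(K\varepsilon^\vartheta+e^{-x_0t_J/16}\big)\le2Ce^{-x_0t_J/16}.$$
Cauchy's estimate in $D$ gives (7). $\square$

**Lemma 4.** *Let $z>0$, and let $c_1,\dots,c_j$ be real with $|c_i|z\le\frac12$. All zeros of $\prod_i(1+c_i\partial_x)\,x^m$ are real and lie within $m/z+2z\sum_ic_i^2$ of $-\sum_ic_i$.*

**Proof of Lemma 4.** By the Hermite–Poulain theorem, $p+cp'$ has only real zeros whenever $p$ does and $c$ is real. To the right of its largest zero $\lambda$, the function $g=p/p'$ is increasing and concave, and $g(y)\le y-\lambda$. Call $y>\lambda$ a *barrier* for $p$ if $g(y)\ge1/z$. The point $m/z$ is a barrier for $x^m$.

Let $y$ be a barrier for a monic $p$, and let $|c|z\le\frac12$. We claim that $y'=y-c/(1+cz)$ is a barrier for $\tilde p=p+cp'$.

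First, $y'>y-1/z\ge\lambda$. Next, $g(y')+c>0$, since for $c<0$ we have $g(y')\ge g(y)>|c|$. So $\tilde p=p'(g+c)$ is positive on $[y',\infty)$.

With $g$ and $g'$ evaluated at $y'$, concavity gives $cg'\ge(1+cz)(1/z-g)$. Hence
$$\frac{\tilde p'}{\tilde p}(y')=\frac{g+c-cg'}{g(g+c)}\le z-\frac{(zg-1)^2}{zg(g+c)}\le z,$$
which proves the claim.

The largest zero of the final polynomial is therefore at most
$$\frac mz-\sum_i\frac{c_i}{1+c_iz}\le\frac mz-\sum_ic_i+2z\sum_ic_i^2.$$
Changing the signs of $x$ and of the $c_i$ bounds the smallest zero. $\square$

The next lemma shows that the accuracy (7) forces a long run of very small steps.

**Lemma 5.** *There are absolute $c_1,\delta>0$ with the following property. Let a stable schedule satisfy (7) at an index $J$, and put $T=t_J$ and $v=v_J$. Let $m\ge2$ be an even integer with*
$$m\ge\log T,\qquad m^2\le\delta T,\qquad vm^3\le\delta T^2.$$
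*Then $s_j\le e^{-m}$ whenever $t_j\le c_1T$.*

**Proof of Lemma 5.** Fix the constants
$$\Lambda=10^6,\qquad R=15\Lambda^2,\qquad C_1=\Lambda R+R^2,\qquad c_1=x_0/C_1,$$
and put
$$M=(C_1+11)m,\qquad\eta=\frac m{c_1T},\qquad S_1=120M\eta.$$
For small $\delta$, the hypotheses give $S_1\le x_0/4$ and $vS_1^2\le m$. Note also that $v\le2T$. We write $x=\operatorname{Re}S$ and suppose that the conclusion fails.

*Step one: a dominant scale.* Define
$$Z_j=\max\big\{|\xi_j|/\Lambda,\ \sqrt{mv_j},\ \Lambda^2ms_j\big\}\qquad(1\le j\le J).$$
For small $\delta$ we have $Z_j\le T\le e^m$. Let $j_*$ maximize $Z_je^{-\eta t_j}$, and write $Z_*=Z_{j_*}$ and $t_*=t_{j_*}$. Since the conclusion fails,
$$Z_*e^{-\eta t_*}\ge e^{-2m},\qquad\text{and so}\qquad\eta t_*\le3m,\quad t_*+1/\eta\le4c_1T.\tag{8}$$

The nondecreasing sequence $E_j=Z_*e^{\eta(t_j-t_*)}$ dominates $Z_j$. Put $\rho_j=Rm/E_j$, $\rho_*=Rm/Z_*$ and
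$$a_n=e^{C_1m}\rho_*^{-n},\qquad \ell_n(t)=n\eta(t-t_*)-tx.$$
By (4) and Cauchy's estimate on $|D|=\rho_j$, for $0\le j\le J$,
$$|[D^n]P_j(S)|\le e^{C_1m}\rho_j^{-n}e^{-t_jx+v|S|^2}=a_ne^{\ell_n(t_j)+v|S|^2}.\tag{9}$$

*Step two: continuation to small $S$.* Let $f_n=[D^n]W_J$ with $1\le n\le M$. We claim that
$$|f_n(S)|\le e^{6m}a_n\,e^{\ell_n(8x_0T)}\qquad(|S|\le S_1,\ x\ge n\eta).\tag{10}$$
On the half-disc $\{|S-n\eta|\le x_0,\ x\ge n\eta\}$, consider the subharmonic function
$$u(S)=\log\frac{|f_n(S)e^{vS^2}|}{Ta_ne^{-n\eta t_*}}-4m-8x_0T(x-n\eta).$$
By (9), the logarithm is at most $2vx^2\le4v(n\eta)^2+4v(x-n\eta)^2$. So $u\le0$.

By (8), $\rho_*e^{\eta t_*}\le Rme^{2m}$. On the slit $n\eta+[x_0/2,3x_0/4]$, inequality (7) therefore gives
$$u\le Cm^2-x_0T/16\le-x_0T/32$$
for small $\delta$. At the points in (10), the two-constants theorem yields
$$u\le-\tfrac b{32}T(x-n\eta)=-16x_0T(x-n\eta).$$
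Since $T\le e^m$ and $|e^{-vS^2}|\le e^m$, this proves (10).

Now let $k\ge j_*$ with $t_k\le t_*+1/\eta$. We call these indices the *window*. For $|S|\le S_1$ and $1\le n\le M$,
$$|[D^n]W_k(S)|\le2e^{6m}a_ne^{\ell_n(t_k)}\le2e^{6m+M}a_ne^{-t_kx}.\tag{11}$$
Indeed, if $x\le n\eta$, then $\ell_n$ is nondecreasing, and we apply (9) to each term of $W_k$. If $x\ge n\eta$, then $\ell_n$ is nonincreasing. In that case we write $W_k=W_J-\sum_{k<j\le J}s_jP_{j-1}$ and use (9), (10) and $t_k\le8x_0T$.

*Step three: the imbalance cannot dominate.* Suppose that $|\xi_{j_*}|=\Lambda Z_*$. Take $S=(m+1)\eta$, and put
$$p_j=P_j(S,0),\qquad \tilde s_i=\frac{\sigma_is_i}{1-s_iS}.$$
Then $P_j=p_j\prod_{i\le j}(1-\tilde s_iD)$ and $e^{-t_jS-m}\le p_j\le e^{-t_jS}$. Also $|\tilde s_i|\le2s_i$ and
$$\Big|\sum_{i\le j}\tilde s_i-\xi_j\Big|\le2Sv_j\le2\sqrt{mv_j}\le2E_j.$$
Apply Lemma 4 to $\tilde s_1,\dots,\tilde s_j$ with $z=m/E_j$, and evaluate its polynomial at $0$. Since $m$ is even,
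$$m!\,[D^m]P_j=p_j\prod_{l=1}^m(\xi_j+\omega_l)\qquad\text{with real }|\omega_l|\le11E_j.$$
The product is always at least $-(22E_j)^m$. If $|\xi_j|\ge11E_j$, it is at least $(|\xi_j|-11E_j)^m$.

Let $\Gamma=Z_*^me^{-m\eta t_*}$. The negative terms of $m!f_m(S)=\sum_js_j\,m![D^m]P_{j-1}$ have total size at most $T\,22^m\Gamma\le60^m\Gamma$.

Consider next the indices $j>j_*$ with $t_{j-1}\le t_*+\min(Z_*,1)$. Their steps sum to at least $\min(Z_*,1)\ge e^{-2m}$. For each of them,
$$|\xi_{j-1}|\ge(\Lambda-1)Z_*,\qquad E_{j-1}\le2Z_*,\qquad p_{j-1}\ge e^{-m\eta t_*-5m}.$$
So they contribute at least $e^{-7m}(\Lambda-23)^m\Gamma\ge900^m\Gamma$. It follows that $m!f_m(S)\ge\Gamma$.

On the other hand, $x_0T\eta=C_1m$, so (10) gives $m!|f_m(S)|\le e^{(6-7C_1)m}\Gamma<\Gamma$. This case is therefore impossible.

*Step four: a value of $D$ that makes the window negligible.* We find an affine function $D(S)$ with $|D(S)|\le2\Lambda^2m/Z_*\le e^{-2}\rho_*$ on $|S|\le S_1$, such that
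$$|P_j(S,D(S))|\le e^{-10m}\qquad(j\text{ in the window},\ x=0,\ |S|\le S_1).\tag{12}$$

If $Z_*=\Lambda^2ms_{j_*}$, take $D(S)=\sigma_{j_*}(1/s_{j_*}-S)$. Then $P_j=0$ for all $j\ge j_*$.

Otherwise $Z_*^2=mv_{j_*}$, and we take the constant $D=20\Lambda m/Z_*$. In the window $E_j\le eZ_*$, so $s_iD\le\frac12$ for $i\le j$. We use $\log(1-y)\le-y-y^2/4$ for $|y|\le\frac12$. For purely imaginary $S$ this gives
$$\log|P_j|\le|\xi_j|D-\tfrac14v_{j_*}D^2+2v|S|^2\le(20e\Lambda^2-100\Lambda^2+2)m\le-10m.$$

*Step five: a contour integral.* For $k$ in the window, define the polynomial
$$\Psi_k(S)=1-S\sum_{n=0}^MD(S)^n\,[D^n]W_k(S).$$
Then $\Psi_k(0)=1$. Since $1-S[D^0]W_k=P_k(S,0)$, inequalities (4) and (11) give
$$|\Psi_k(S)|\le e^{3M}e^{-t_kx}\qquad(|S|\le S_1).\tag{13}$$

Let $k_1=j_*$, and let $k_2$ be the last index of the window. Then $t_{k_2}-t_{k_1}\ge1/\eta-2\ge1/(2\eta)$. Moreover,
$$\frac{\Psi_{k_1}-\Psi_{k_2}}S=\sum_{k_1<j\le k_2}s_j\sum_{n=0}^MD(S)^n[D^n]P_{j-1}(S).$$
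In the window $|D(S)|\le\rho_j/e$. On the imaginary diameter, (9) shows that each inner sum differs from $P_{j-1}(S,D(S))$ by at most $e^{(C_1+1)m-M}=e^{-10m}$. By (12), the quotient is at most $2Te^{-10m}\le2e^{-9m}$ there.

Let $\bar t=(t_{k_1}+t_{k_2})/2$ and
$$\mathcal K(S)=e^{\bar tS}(1+S^2/S_1^2)^M.$$
Denote the left and right halves of the circle $|S|=S_1$ by $\mathcal C_-$ and $\mathcal C_+$. Cauchy's formula gives
$$2\pi\mathrm i=\int_{\mathcal C_-}\Psi_{k_1}\mathcal K\,\frac{dS}S+\int_{\mathcal C_+}\Psi_{k_2}\mathcal K\,\frac{dS}S+\int_{\mathcal C_+}\frac{\Psi_{k_1}-\Psi_{k_2}}S\,\mathcal K\,dS.$$
On the circle $|1+S^2/S_1^2|=2|x|/S_1$. By (13), the products $\Psi\mathcal K$ in the first two integrals are bounded by
$$e^{3M}\sup_{y\ge0}\Big(\frac{2y}{S_1}\Big)^Me^{-y/(4\eta)}=\Big(\frac{e^2}{15}\Big)^M\le2^{-M}.$$
The third integrand is entire, so we move its path to the imaginary diameter, where $|\mathcal K|\le1$. Altogether $1\le2^{-M}+e^{-9m}$, a contradiction. $\square$

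**Theorem 2.** *For every large $K$ there is a problem satisfying (A1)–(A3) with $\mu=1$, in dimension $2(K+1)^2+1$, on which every stable schedule for (2) has*
$$\|\mathbf X^K-\mathbf X^*\|\ge\exp(-C\log^2K).$$

**Remark 1.** The schedule may depend on the problem and on its solution. In particular, the bound applies to every run of LPAM with stable learned steps that never calls the safeguard. Together, the theorems show that accuracy $\varepsilon$ costs $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ residual phases for fixed $\mu$. BCD needs only $O(\log(1/\varepsilon))$ iterations.

**Proof of Theorem 2.** Let $L=10/(\delta c_1)$. We first show that no stable schedule satisfies the hypothesis of Lemma 3 when $K$ is large. Suppose that one does. We apply Lemma 5 twice.

Let $J$ be the last index with $t_J\le L\log^2K$. Then $T=t_J\ge L\log^2K-2$. Since $v_J\le2T$, Lemma 5 applies with $m=2\lceil\log T\rceil$. It gives $s_j\le1/T$ whenever $t_j\le c_1T$.

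Let $J'$ be the last index with $t_{J'}\le c_1T$. Then $T'=t_{J'}\ge c_1T-2$, and now $v_{J'}\le1$. By the choice of $L$, Lemma 5 applies at $J'$ with $m=2\lceil\log K\rceil$. It gives $s_j\le K^{-2}$ whenever $t_j\le c_1T'$. The last such index satisfies
$$c_1T'-2\le t_j\le 2K\cdot K^{-2},$$
which is false for large $K$.

Thus every stable schedule has $\max(|P_N|,|Q|)>\exp(-C_L\log^2K)$ somewhere on $[\frac12,1]^2$. Both polynomials have degree at most $K$ in each of $A$ and $B$. The $K+1$ Chebyshev nodes of $[\frac12,1]$ have Lebesgue constant $O(\log K)\le K$. So the same bound, divided by $K^2$, holds at some point of the product grid.

Give $\mathbf x_1$ two coordinates for each grid point $(A,B)$. On the first take $(x^0,w)=(\frac1{K+1},0)$, and on the second take $(x^0,w)=(0,\frac1{K+1})$. Let each coordinate contribute $\frac12Ax^2+wx$ to $H_1$ and $\frac12Bx^2-wx$ to $H$. Take a scalar second block with $H_2=\frac12x_2^2$ and $x_2^0=0$.

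Then $\mathbf X^*=0$, and (A1)–(A3) hold with $\mu=1$. By (3), some coordinate of $\mathbf X^K$ has size at least $\exp(-C_L\log^2K)/(K^2(K+1))$. $\square$

**Remark 2.** Both theorems are asymptotic, and their constants say nothing about a 15-phase network such as that of [1]. The schedule in Theorem 1 comes from a fixed point theorem, and we do not claim that it passes the descent test of LPAM. Theorem 2 does not cover steps outside $[0,2]$.

## 6 Examples

### 6.1 A model without commutation

Theorem 1 fails without (A3). Let $\mathbf x_1=(x,y)$ start at $(1,0)$, keep the second block of Theorem 2, and take
$$H_1=\tfrac1{24}(x^2+2xy+4y^2+x),\qquad H=\tfrac1{24}(x^2-2xy+4y^2-x).$$
Then $\mathbf X^*=0$, and (A1) and (A2) hold with $\mu=\frac16$.

**Proposition 1.** *On this problem, every stable schedule has $\|\mathbf X^K\|\ge1/(20000K)$.*

**Proof of Proposition 1.** As in [10], we track a quantity that the splitting error can only increase. With $\eta=s/12\in[0,\frac16]$ and $\sigma=\pm1$, a step is
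$$x'=x-\eta(x+\sigma y+\sigma/2),\qquad y'=y-\eta(4y+\sigma x).$$
It preserves the box $|x|\le1$, $|y|\le\frac14$. For $V=x^2-y$ and $\Delta=x'-x$,
$$V'=(1-\eta(4-2\sigma x))V+2\eta x^2(1-\sigma x)+\Delta^2.$$
So $V$ stays nonnegative, and $V'\ge(1-6\eta)V+\Delta^2$.

Number the $N=2K$ steps forwards. We may assume that $|x_N|<\frac1{16}$. Let $j_0$ be the last index with $|x_j|>\frac18$. By Cauchy–Schwarz, $\sum_{j\ge j_0}\Delta_j^2\ge1/(256N)$.

For $j>j_0$ we have $\eta_j\le8|\Delta_j|$. With $a=1/(2304N)$ and $U_j=\min(V_j,a)$, it follows that
$$V_{j+1}\ge U_j-48|\Delta_j|U_j+\Delta_j^2\ge U_j+\tfrac12\Delta_j^2-1152a^2.$$
Induction from $V_{j_0+1}\ge\Delta_{j_0}^2$ gives
$$U_N\ge\min\Big(a,\tfrac12\sum_{j\ge j_0}\Delta_j^2\Big)-1152Na^2=a/2.$$
Finally, $V_N\le2\|\mathbf X^K\|$. $\square$

### 6.2 The MRI data term

The hard problem of Theorem 2 has a data Hessian with many distinct eigenvalues. The MRI data term $H_i=\frac12\|\mathbf PF\mathbf x_i-\mathbf f_i\|^2$ of [1] is different. For complex images and unitary $F$, its Hessian is an orthogonal projection $\Pi_i$, and $\Pi_i\nabla H_i=\nabla H_i$.

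**Proposition 2.** *For these data terms, assume (A1). The iteration (2) converges linearly when $(\alpha,\tau,\beta,\gamma)$ cycles through $(0,\frac12,0,0)$, $(\frac13,0,0,\frac12)$ and $(0,0,\frac13,0)$.*

**Proof of Proposition 2.** Each cycle applies to block 1, and then to block 2, a step $\frac12$ on $H$ followed by a step $\frac13$ on $H_i$. These two steps compose to
$$\mathbf x_i\mapsto\mathbf x_i-\tfrac12\big(I-\tfrac13\Pi_i\big)\nabla_i\Phi,$$
which is a PALM update [2]. It decreases $\Phi$ by at least $\frac29\|\nabla_i\Phi\|^2$ and moves $\mathbf x_i$ by at most $\frac12\|\nabla_i\Phi\|$. The first paragraph of the proof of Theorem 1 now shows that the iterates at the ends of the cycles converge linearly to $\mathbf X^*$, which is the sense in which the statement is meant. $\square$
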